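# One Component at a Time: The Convergence Rate of Batched Incremental Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Quasi-Newton (IQN) methods minimize a sum of $n$ strongly convex functions in $d$ dimensions while keeping one BFGS matrix per summand. Their greedy and sharpened variants use Hessian information to reach error $e^{-\Omega(k^2)}$ after $k$ epochs, in place of the $e^{-\Omega(k\log k)}$ usually associated with classical updates. This comparison rests on upper bounds alone. We show that whether the gap is real depends on the update schedule. Suppose that $d\ge3$ and that two summands with non-proportional Hessians at the solution are refreshed together, as in mini-batch IQN or the partitioned BFGS method. Then, on every such problem, the worst-case local error lies between $(c/k^2)^k$ and $(C/k)^k$. Refreshing one summand at a time gives $e^{-\Omega(k^2)}$ on the same problems. We also construct a single run, on a sum of two quadratics in three variables, whose successive error ratios are of exact order $k^{-2}$.

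## 1 INTRODUCTION

This paper studies the problem
$$x^\star=\arg\min_{x\in\mathbb R^d}\frac1n\sum_{i=1}^nf_i(x),\tag{$\mathcal P$}$$
with smooth, strongly convex summands whose Hessians are Lipschitz. It arises in empirical risk minimization, and in distributed optimization when each machine holds one summand.

A natural Quasi-Newton (QN) strategy is to model each $f_i$ with its own BFGS matrix. The IQN method of Mokhtari et al. (2018) refreshes one model per iteration. The partitioned method of Griewank and Toint (1982a) refreshes all of them at once. Mini-batch versions lie in between. The gradients within a batch can be computed in parallel, and every schedule makes the same number of BFGS updates per epoch. One might therefore expect similar rates per epoch.

Explicit rates have mainly been sought by changing the update. The SLIQN method of Lahoti et al. (2024) follows each classical update with a greedy one, which reads the diagonal and one column of a Hessian. It converges as $(1-\frac1{d\kappa})^{k^2/2}$, where $\kappa$ is the condition number. The standard explicit bounds for classical BFGS have the slower form $k^{-\Omega(k)}$. Comparing two upper bounds, however, does not show that the greedy update is needed. This leads to the question:

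*How fast do classical BFGS updates really converge on a finite sum, and when does sharpening change the order of the exponent?*

We answer it with the following results.

1. For every partition into batches, the error after $k$ epochs is at most $(C/k)^k$ (Theorem 1).
2. Our main result is that this order cannot be improved. On **every** problem with $d\ge3$ in which some batch contains two non-proportional Hessians, the worst-case local error is at least $(c/k^2)^k$ (Theorem 2).
3. The slow behavior can last forever in a single run, even when the initial matrices dominate the Hessians, as SLIQN requires (Theorem 3).

For contrast, we show that batches of size one give $e^{-\Omega(k^2)}$ (Proposition 1). Passing from batch size one to batch size two thus lowers the worst-case exponent from at least order $k^2$ to $\Theta(k\log k)$. On the run of Theorem 3, sharpening restores the quadratic exponent. To our knowledge, this is the first proof in fixed dimension that the gap between $k\log k$ and $k^2$ actually occurs between classical and sharpened BFGS updates.

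## 2 RELATED WORK

Local superlinear convergence of BFGS goes back to Broyden et al. (1973). Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023) gave rates of the form $(C/k)^{k/2}$, and Jin et al. (2024) gave global rates. Quadratic exponents were obtained with greedy updates by Rodomanov and Nesterov (2021) and with sharpened updates by Jin et al. (2022). Kumada et al. (2026) obtain faster rates from generalized eigenvectors. The last three approaches use Hessian information. On the negative side, Powell (1986) analyzed slow transients of unit-step methods on planar quadratics, and Liu et al. (2026) showed that BFGS with exact line search can have Q-order one. All of these works concern a single matrix.

For sums, Griewank and Toint (1982b) and Mokhtari et al. (2018) proved asymptotic superlinear convergence, as did Soori et al. (2020) for an asynchronous variant. Gao et al. (2020), Lahoti et al. (2024) and Liu et al. (2024) obtained explicit rates through greedy updates. Table 1 compares the guarantees.

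| Method | Uses Hessians | $\log(1/\text{error})$ after $k$ epochs |
|---|---|---|
| IQN and partitioned BFGS, earlier analyses | No | $\omega(k)$ |
| SLIQN (Lahoti et al., 2024) | Yes | $\Omega(k^2/(d\kappa))$ |
| LISR-1 (Liu et al., 2024) | Yes | $\Omega(k^2/d)$ |
| IQN, batch size one (Proposition 1) | No | $\Omega(k^2)$ |
| **Batched IQN and partitioned BFGS (Theorems 1, 2)** | No | **$\Theta(k\log k)$ in the worst case** |

*Table 1: Local rates. In the last two rows the problem is fixed.*

Two ingredients of our upper bounds are borrowed. The view of BFGS as a perturbed projection of the error comes from Broyden et al. (1973). Trace and log-determinant potentials for BFGS are standard; see Byrd and Nocedal (1989).

## 3 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm tr}$ for the trace norm. For symmetric $E$, let $|E|=(E^2)^{1/2}$. The orthogonal projector onto a subspace $W$ is $P_W$, and $[b]$ is the line spanned by $b$. In an oriented plane, $b^\perp$ is $b$ rotated by $\pi/2$. Throughout, $A_i=\nabla^2f_i(x^\star)$.

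### 3.1 Quasi-Newton (QN) Methods

For a step $s$ and a gradient difference $y$, the BFGS update is
$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^\top B}{\langle s,Bs\rangle}+\frac{yy^\top}{\langle y,s\rangle}.$$
It is skipped if $s=0$. On a quadratic with Hessian $A$, the *sharpened* update follows it by a second update with the pair $(u,Au)$. Here $u$ is the coordinate vector maximizing $\langle u,Bu\rangle/\langle u,Au\rangle$ for the current $B$.

### 3.2 Batched Incremental Quasi-Newton

Fix a partition of $\{1,\dots,n\}$ into batches $I_1,\dots,I_m$.

> **Algorithm 1 (Batched IQN).** Set $z_i=x^0$ and $B_i=B_i^0\succ0$. For $t=1,2,\dots$:
>
> 1. Set $x^t=(\sum_iB_i)^{-1}\sum_i(B_iz_i-\nabla f_i(z_i))$.
> 2. Take the next batch in cyclic order. Its members share the step $s^t=x^t-z_i$.
> 3. For each $i$ in that batch, set $B_i\leftarrow\mathrm{BFGS}(B_i,s^t,y_i)$ with $y_i=\nabla f_i(x^t)-\nabla f_i(z_i)$, and then $z_i\leftarrow x^t$.

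The case $m=n$ is IQN, and $m=1$ is partitioned BFGS. The method is invariant under affine changes of variables. Epoch $k$ consists of the iterations $(k-1)m<t\le km$. Let $e_k$ be the largest value of $\|x^t-x^\star\|$ in epoch $k$, and let $e_0=\|x^0-x^\star\|$.

## 4 PROPOSED CONSTRUCTION

In our slow runs, two matrices stay inaccurate while their secant residuals cancel to first order. The small remainder produces the next step, which is almost annihilated by both error matrices. Neither matrix then learns much from that step.

### 4.1 Reduction to Two Summands

Let $f_i(x)=\frac12\langle x,A_ix\rangle$, in coordinates where $\sum_iA_i=I$. Suppose summands 1 and 2 share a batch. Give every other summand its exact Hessian, which BFGS preserves. The iterate then changes once per epoch.

Let $x_0=x^0$, and let $x_k$ be the point at which the batch is evaluated in epoch $k$. Put $s_k=x_{k+1}-x_k$, and let $\Delta_{i,k}$ be $B_i-A_i$ after $k$ updates. Algorithm 1 becomes
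$$x_{k+1}=-(\Delta_{1,k}+\Delta_{2,k})s_k,\tag{1}$$
followed by an update of both matrices along $s_k$. In particular, $\Delta_{i,k+1}s_k=0$.

A *state* is a triple $(x,\Delta_1,\Delta_2)$, with $x\ne0$, represented as
$$\Delta_1=(F+D)\Lambda_1(F+D)^\top,\qquad\Delta_2=F\Lambda_2F^\top.$$
Here $F\in\mathbb R^{d\times(d-2)}$ has full rank and the $\Lambda_i$ are symmetric and invertible. The columns of $D$ lie in $W=\ker F^\top$ and are orthogonal to a unit vector $b\in W$, so both errors annihilate $b$. We call $Y=(F,\Lambda_1,\Lambda_2,[b],[x])$ the *shape* and $\varepsilon=\|D\|$ the *gap*.

### 4.2 Cycles

Fix an oriented plane $W_0$, and let the columns of $F_0$ be an orthonormal basis of $W_0^\perp$. Let $b(\varphi)\in W_0$ be the unit vector at angle $\varphi$. Choose angles with
$$\varphi_0<\varphi_1<\varphi_0+\pi/2,\qquad\varphi_{j+2}=\varphi_j+\pi/2,$$
and put $b_j=b(\varphi_j)$ and $\psi_j=\varphi_j-\varphi_{j-1}$. For $w\notin\{0,1\}$ and small $\lambda>0$, the associated *cycle* is the 4-periodic sequence of shapes
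$$Y_j=\big(F_0,\ \lambda(1-w)I,\ \lambda wI,\ [b_{j-1}],\ [b_j]\big).$$
Define $a_i(b)=A_ib/\langle b,A_ib\rangle$ and $\chi_i(\varphi)=\frac12\frac{d}{d\varphi}\log\langle b(\varphi),A_ib(\varphi)\rangle$. The *multipliers* of the cycle are
$$\begin{aligned}\gamma_j&=\langle wa_1(b_j)+(1-w)a_2(b_j),\,b_{j-1}\rangle\\&=\cos\psi_j-\big(w\chi_1(\varphi_j)+(1-w)\chi_2(\varphi_j)\big)\sin\psi_j.\end{aligned}\tag{2}$$

Lemma 3 will produce steps near the cycle that multiply the gap by about $|\gamma_j|$ and have error ratio of order $\varepsilon^2$. At $w=0$ or $w=1$, the product $\gamma_1\gamma_2\gamma_3\gamma_4$ is a product of cosines and has modulus below one. Simultaneous updates mix the two summands in each factor, and the mixed product can equal one. The gap then need not decay geometrically.

## 5 THEORETICAL ANALYSIS OF ALGORITHM 1

### 5.1 Assumptions

**A1.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We put $\kappa=L/\mu$.

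**A2.** Each $\nabla^2f_i$ is $\tilde L$-Lipschitz.

Both are assumed from now on. Put $E_i=A_i^{1/2}B_i^{-1}A_i^{1/2}-I$, and measure the initial error by
$$\Xi=\max_i\|E_i^0\|_{\rm tr}+d\tilde Le_0/\mu.$$
A run is *local* if $\kappa\Xi\le c_0$, where $c_0$ is a sufficiently small absolute constant.

### 5.2 Convergence Lemmas

The analysis uses three lemmas. Lemma 1 bounds each matrix error by a positive semidefinite matrix with simple dynamics. Lemma 2 bounds the error of an epoch by a sum of one-step losses. Together they give the upper bounds. Lemma 3 runs the method backwards near a cycle and gives the lower bounds.

**Lemma 1.** *In a local run, $e_k\le e_{k-1}/2$ and $-N_i\preceq E_i\preceq N_i$ at all times. Here $N_i$ starts at $|E_i^0|$, and when summand $i$ is refreshed in epoch $k$,*
$$N_i\leftarrow(I-uu^\top)N_i(I-uu^\top)+\nu_kI,\qquad\nu_k=C\,2^{-k}\tilde Le_0/\mu.\tag{3}$$
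*The constant $C$ is absolute, and $u=A_i^{1/2}s^t/\|A_i^{1/2}s^t\|$, with $u=0$ if $s^t=0$.*

Let $\bar B^t=\sum_iB_i$ after iteration $t$, and let $\langle u,v\rangle_t=\langle u,\bar B^tv\rangle/n$. Define
$$p^t=x^{t+1}-x^t,\qquad S^t=s^{t+m}=x^{t+m}-x^t,\qquad\ell_t=\big(\|S^t\|_t-\|S^t-p^t\|_t\big)_+.$$

**Lemma 2.** *In a local run, $\sqrt\mu\,e_k\le C\sum_{t\in\text{epoch }k}\ell_t$ for an absolute constant $C$.*

Both lemmas are proved in Appendix B.

**Lemma 3.** *Fix a cycle with nonzero multipliers. Every state with shape $Y$ close to $Y_{j+1}$ and small gap $\varepsilon>0$ is the image, under one step of (1), of a state with iterate $\tilde x$, shape $\tilde Y$ and gap matrix $\tilde D$. Write $D=\varepsilon\hat D$, and let $|\rho|=\|x\|/\|x-\tilde x\|$. Then $\tilde Y$, $\tilde D/\varepsilon$ and $|\rho|/\varepsilon^2$ extend smoothly in $(Y,\hat D,\varepsilon)$ across $\varepsilon=0$, and:*

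1. *$\tilde Y$ is unchanged by $(\hat D,\varepsilon)\mapsto(-\hat D,-\varepsilon)$.*
2. *At $\varepsilon=0$, the matrices $F,\Lambda_1,\Lambda_2$ are unchanged, $[\tilde x]=[b]$, and $[\tilde b]$ is the line in $W$ orthogonal to $x$.*
3. *At $\varepsilon=0$ and $Y=Y_{j+1}$, with $\hat D=b_j^\perp g^\top$,*
$$\tilde D/\varepsilon=b_{j-1}^\perp g^\top/\gamma_j,\qquad|\rho|/\varepsilon^2=\lambda|w(1-w)|\sin\psi_j/\gamma_j^2.$$

The proof, in Appendix C.1, applies the implicit function theorem after rescaling by the gap. The resulting trajectories are exact.

**Theorem 1.** *For every partition into batches, every local run satisfies*
$$\sum_{k\ge1}\frac{e_k}{e_{k-1}}\le C\kappa\Xi,\qquad\text{and hence}\qquad e_k\le\Big(\frac{C\kappa\Xi}{k}\Big)^ke_0.$$
*Here $C$ is absolute, and $0/0$ is read as $0$.*

For a fixed problem and partition, let $\mathcal E_k(\delta)$ be the supremum of $e_k/e_0$ over initial data with $e_0>0$ and $\Xi\le\delta$.

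**Theorem 2.** *Let $d\ge3$. Suppose some batch contains two summands whose Hessians at $x^\star$ are not scalar multiples of each other. For every $0<\delta\le c_0/\kappa$ there is $c>0$, depending on the problem and on $\delta$, such that*
$$\Big(\frac c{k^2}\Big)^k\le\mathcal E_k(\delta)\le\Big(\frac{C\kappa\delta}k\Big)^k\qquad\text{for all }k\ge1.$$
*In particular, $\mathcal E_k(\delta)=e^{-\Theta(k\log k)}$.*

**Proposition 1.** *If every batch is a singleton, then every local run satisfies $e_k\le e^{-ck^2}e_0$, where $c>0$ depends only on $n,d,\mu,L$.*

Theorem 1 and Proposition 1 are proved in Appendix B, and Theorem 2 in Appendix C.2.

**Remark 1 (Delays).** Suppose IQN refreshes one summand at a time, but at the stale point $x^{\max(t-q,1)}$, where $1\le q\le n-2$. Unless all the $A_i$ are proportional, some consecutive pair $A_i,A_{i+1}$ is not. Make all other models exact. In the quadratic case, these two summands are then evaluated at the same point, and that point reflects both of their previous updates. They therefore follow (1), and the proof of the lower bound in Theorem 2 applies. A delay of one iteration is enough to lose the quadratic exponent.

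## 6 AN EXPLICIT EXAMPLE

The initial data in Theorem 2 depend on $k$, and the two matrix errors have opposite signs. The next result removes both features. Let $n=2$, $d=3$ and $f_i(x)=\frac12\langle x,A_ix\rangle$, where
$$A_1=\tfrac12\operatorname{diag}(1+\varrho,1-\varrho,1),\qquad A_2=\tfrac12\operatorname{diag}(1-\varrho,1+\varrho,1),\qquad\varrho^2=\tfrac{91}{116}.$$
The condition number is below 17.

**Theorem 3.** *For this problem there are $x_0\ne0$ and matrices $B_i^0\succeq A_i$, arbitrarily close to $A_i$, such that partitioned BFGS satisfies*
$$\frac c{(k+1)^2}\le\frac{\|x_{k+1}\|}{\|x_k\|}\le\frac C{(k+1)^2}\qquad\text{for all }k\ge0,$$
*with constants $0<c\le C$. Thus $\|x_k\|=(k!)^{-2}e^{O(k)}$.*

The proof is in Appendix D. From the same initial data, three closely related methods converge as $e^{-\Omega(k^2)}$.

- **Alternating the two updates.** This is Proposition 1 with $n=2$.
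- **Keeping one matrix for $f_1+f_2$**, started at $B_1^0+B_2^0$. This is Proposition 1 with $n=1$.
- **Sharpening the simultaneous updates.** Let $\sigma_0=\max_i\operatorname{tr}(A_i^{-1}B_i^0-I)$. By Appendix A, $0\preceq\Delta_{i,k}\preceq L\sigma_0(1-\frac1{3\kappa})^kI$. Equation (1) then gives $\|x_{k+1}\|\le\kappa\sigma_0(1-\frac1{3\kappa})^k\|x_k\|$.

## 7 CONCLUSION AND FUTURE WORK

Classical BFGS updates on a finite sum have a quadratic exponent when applied one at a time. When $d\ge3$ and two summands with non-proportional Hessians are refreshed together, the worst-case exponent is $\Theta(k\log k)$.

Our bounds place the coefficient of $k\log k$ between 1 and 2 but do not determine it. The lower bounds use specially chosen initial data and make no claim about typical runs. Randomly drawn batches and exact line searches also remain to be analyzed.

# Appendix

## A ESTABLISHED RESULTS

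The inverse of $B_+=\mathrm{BFGS}(B,s,y)$ is
$$B_+^{-1}=\Big(I-\frac{sy^\top}{\langle y,s\rangle}\Big)B^{-1}\Big(I-\frac{ys^\top}{\langle y,s\rangle}\Big)+\frac{ss^\top}{\langle y,s\rangle}.\tag{4}$$

Let $\mu I\preceq A\preceq LI$ and $B\succeq A$, and put $\sigma(B)=\operatorname{tr}(A^{-1}B-I)$. For any $s\neq0$, the matrix $B_+=\mathrm{BFGS}(B,s,As)$ satisfies $B_+\succeq A$ and $\sigma(B_+)\le\sigma(B)$ (Rodomanov and Nesterov, 2022, Lemmas 2.1 and 2.2). If $s$ is the greedy coordinate vector, then $\sigma(B_+)\le(1-\frac\mu{dL})\sigma(B)$ (Rodomanov and Nesterov, 2021, Theorem 2.5). These facts about $\sigma$ are used only for the comparison in Section 6.

## B CONVERGENCE ANALYSIS OF BATCHED IQN

Constants in B.1–B.3 are absolute.

### B.1 Proof of Lemma 1

We induct on $t$. Suppose the claims hold before an iteration $t$ of epoch $k$. By (3),
$$\|E_i\|\le\operatorname{tr}N_i\le\Xi+d\sum_j\nu_j=O(\Xi),$$
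which is at most $1/4$ for small $c_0$. Hence $\frac45A_i\preceq B_i\preceq\frac43A_i$ and $\|B_i-A_i\|=O(L\Xi)$.

All the $z_i$ lie within $e_{k-1}\le2^{1-k}e_0$ of $x^\star$. Since $\sum_i\nabla f_i(x^\star)=0$,
$$x^t-x^\star=(\bar B^{t-1})^{-1}\sum_i\big[B_i(z_i-x^\star)-\nabla f_i(z_i)+\nabla f_i(x^\star)\big].$$
Its norm is $O(\kappa\Xi)e_{k-1}$, which is at most $e_{k-1}/2$.

For a refreshed summand with $s^t\ne0$, put $\hat s=A_i^{1/2}s^t$ and $\hat y=A_i^{-1/2}y_i$. By A2, $\|\hat y-\hat s\|\le(\tilde Le_{k-1}/\mu)\|\hat s\|$. If $\hat y=\hat s$, formula (4) gives $E_i^+=PE_iP$ with $P=I-uu^\top$. In these coordinates, (4) is Lipschitz in $\hat y/\|\hat s\|$ near $u$, with an absolute constant. Thus $\|E_i^+-PE_iP\|\le\nu_k$ in general, and (3) preserves $-N_i\preceq E_i\preceq N_i$. ∎

### B.2 Proof of Lemma 2

Before iteration $t$ refreshes its batch $I$, the model gradients $\nabla f_i(z_i)+B_i(x-z_i)$ sum to zero at $x^t$. Afterwards they sum to zero at $x^{t+1}$. Subtracting gives
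$$\bar B^tp^t=q^t:=\sum_{i\in I}(B_is^t-y_i),\tag{5}$$
where the $B_i$ are taken before the update. Each term has norm $O(L\Xi)\|s^t\|$.

For $t$ in epoch $k$, we have $S^{t+1}=S^t-p^t+p^{t+m}$. Therefore
$$\|S^t\|_t\le\|S^{t+1}\|_{t+1}+\ell_t+\|p^{t+m}\|_t+\big|\|S^{t+1}\|_t-\|S^{t+1}\|_{t+1}\big|.\tag{6}$$
The norms $\|\cdot\|_t$ agree within a factor 2 and dominate $\sqrt{\mu/2}\,\|\cdot\|$. Also $\|S^t\|,\|S^{t+1}\|\le2e_k$.

By (5), the terms $\|p^{t+m}\|_t$ sum over the epoch to $O(\kappa\Xi)\sqrt\mu\,e_k$. The last terms of (6) obey the same bound, because each refresh changes one $B_i$ by $O(L\Xi)$. So does $\|S^{km+1}\|_{km+1}$, because $S^{km+1}$ is the sum of the vectors $p^{t+m}$.

Choose $t_0$ in epoch $k$ attaining $e_k$. Then $\|S^{t_0}\|\ge e_k-e_{k+1}\ge e_k/2$. Sum (6) from $t_0$ to $km$, and absorb the $O(\kappa\Xi)$ terms into the left side. ∎

### B.3 Proof of Theorem 1

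Fix a summand $i$ refreshed at iteration $t$ of epoch $k$. Let $N$ be its majorant before the update. Let $u,u'$ be its directions in (3) in epochs $k$ and $k+1$, and put $P=I-uu^\top$ and $\omega_{i,k}=\langle u,Nu\rangle$. Taking traces in (3) gives
$$\sum_k\omega_{i,k}\le\Xi+d\sum_k\nu_k=O(\Xi).\tag{7}$$

Let $G=(I+E_i)^{-1}-I$, so that $B_i-A_i=A_i^{1/2}GA_i^{1/2}$. Inversion reverses the semidefinite order, so $-2N\preceq G\preceq2N$. Consequently
$$|\langle v,Gu\rangle|\le2\|N^{1/2}v\|\,\|N^{1/2}u\|\qquad\text{for all }v.\tag{8}$$
Since $u'=Pu'+\langle u,u'\rangle u$, recursion (3) gives $\|N^{1/2}u'\|\le\sqrt{\omega_{i,k+1}}+\sqrt{\omega_{i,k}}$. Hence
$$|\langle u',Gu\rangle|\le3(\omega_{i,k}+\omega_{i,k+1}).$$

If $S^t=0$, then $\ell_t=0$. Otherwise, convexity of the norm and (5) give $\ell_t\le|\langle S^t,q^t\rangle|/(n\|S^t\|_t)$. We also have $\|s^t\|\le2e_{k-1}$ and $\|y_i-A_is^t\|=O(\mu\nu_k)\|s^t\|$. Lemma 2 now yields
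$$e_k\le C\kappa\Big(\nu_k+\frac1n\sum_i(\omega_{i,k}+\omega_{i,k+1})\Big)e_{k-1}.$$
Summing the ratios and using (7) proves the first claim. The arithmetic–geometric mean inequality proves the second. ∎

### B.4 Proof of Proposition 1

Constants may now depend on $n,d,\mu,L$. Fix a horizon $K$ and put $\alpha=e^{-aK}$, with $0<a<1/3$ to be chosen. In the notation of B.3, define
$$\theta_{i,k}^2=\langle u,N(\alpha I+N)^{-1}u\rangle.$$
The cofactor formula gives $\det(I+PNP/\alpha)=(1-\theta_{i,k}^2)\det(I+N/\alpha)$. Adding $\nu_kI$ raises the log-determinant by at most $d\nu_k/\alpha$. Since $d\nu_k\le2^{-k}$ and $2^{-K/2}\le\alpha$,
$$\sum_{k>K/2}\theta_{i,k}^2\le d\log(1+1/\alpha)+2=O(aK+1).\tag{9}$$

The vector $u_0=\alpha(\alpha I+N)^{-1}u$ satisfies $\|u-u_0\|\le\theta_{i,k}$ and $\|N^{1/2}u_0\|\le\sqrt\alpha$. Define $u_0'$ in the same way for the next epoch, and put $v=Pu_0'+\langle u,u'\rangle u_0$. With $\theta=\theta_{i,k}+\theta_{i,k+1}$, we have $\|u'-v\|\le\theta$ and $\|N^{1/2}v\|\le2\sqrt\alpha$. By (8),
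$$|\langle u',Gu\rangle|\le\theta\|Gu\|+4\sqrt\alpha.$$

The sum in (5) now has one term, so $\|Gu\|\|s^t\|=O(\|p^t\|_t+\nu_k\|s^t\|)$. This is the only use of the batch size. For $k>K/2$ it gives
$$\langle S^t,p^t\rangle_t\le C\|S^t\|_t\big(\theta\|p^t\|_t+\sqrt\alpha\,e_{k-1}\big).$$
For $S^t\ne0$, completing the square shows that
$$\ell_t\le\frac{(2\langle S^t,p^t\rangle_t-\|p^t\|_t^2)_+}{\|S^t\|_t}\le C^2\theta^2\|S^t\|_t+2C\sqrt\alpha\,e_{k-1}.$$
By Lemma 2,
$$e_k\le C'e_k\sum_i(\theta_{i,k}^2+\theta_{i,k+1}^2)+C'\sqrt\alpha\,e_{k-1}.$$
For small $a$ and large $K$, (9) shows that the coefficient of $e_k$ on the right is at most $1/2$ in at least $K/4$ epochs of $(K/2,K]$. Thus $e_K\le(2C'e^{-aK/2})^{K/4}e_0$. Bounded values of $K$ are covered by $e_K\le2^{-K}e_0$. ∎

## C ANALYSIS OF THE CONSTRUCTION

### C.1 Proof of Lemma 3

**The update in factored form.** Let $\Delta=B-A$, $a=Ab/\langle b,Ab\rangle$ and $\Pi=I-ba^\top$. The error after the update with $(b,Ab)$ annihilates $b$, and $\Pi^\top Ab=0$. Hence
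$$\Delta_+=\Pi^\top\Delta_+\Pi=\Pi^\top\Big(\Delta-\frac{\Delta bb^\top\Delta}{\langle b,Bb\rangle}\Big)\Pi.$$
If $\Delta=F\Lambda F^\top$ and $h=F^\top b$, this says that
$$F_+=F-ah^\top,\qquad\Lambda_+^{-1}=\Lambda^{-1}+hh^\top/\langle b,Ab\rangle.\tag{10}$$

**Equations for a predecessor.** Choose unit representatives $b$ near $b_j$ and $v\in[x]$ near $b_{j+1}$. Write $x=\xi v$ and $a_i=a_i(b)$. For unknown $h_1,h_2\in\mathbb R^{d-2}$, set
$$\tilde F_1=F+\varepsilon\hat D+\varepsilon a_1h_1^\top,\qquad\tilde F_2=F+\varepsilon a_2h_2^\top,\qquad\tilde\Lambda_i^{-1}=\Lambda_i^{-1}-\frac{\varepsilon^2h_ih_i^\top}{\langle b,A_ib\rangle}.$$
Then $\tilde F_i^\top b=\varepsilon h_i$. By (10), the update along $b$ maps $\tilde\Delta_i=\tilde F_i\tilde\Lambda_i\tilde F_i^\top$ to $\Delta_i$.

We seek a unit vector $\zeta\in W$, a vector $\eta\in\mathbb R^{d-2}$ and a scalar $\hat\rho\neq0$ such that, with $z=\zeta+\varepsilon F\eta$ and $\rho=\varepsilon^2\hat\rho$,
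$$\tilde F_1^\top z=\tilde F_2^\top z=0,\qquad(\tilde\Delta_1+\tilde\Delta_2)b=\rho v.\tag{11}$$
Given a solution, put $\tilde x=x+\xi b/\rho$. Then $x=-(\tilde\Delta_1+\tilde\Delta_2)(x-\tilde x)$, which is (1).

**Solving the equations.** Divide the first two equations of (11) by $\varepsilon$. In the last one, divide the $W^\perp$ component by $\varepsilon$ and the $W$ component by $\varepsilon^2$. The result is a square system that is smooth across $\varepsilon=0$.

Put $H=\hat D+P_W(a_1h_1^\top-a_2h_2^\top)$. At $\varepsilon=0$, invertible row operations reduce the system to
$$\Lambda_1h_1+\Lambda_2h_2=0,\quad H^\top\zeta=0,\quad H\Lambda_1h_1=\hat\rho P_Wv,\quad F^\top F\eta=-\langle a_2,\zeta\rangle h_2.$$
Using the second equation, the $\zeta$ component of the third becomes $\hat\rho\langle v,\zeta\rangle=0$.

At $Y=Y_{j+1}$, this last condition is solved by $\zeta=b_{j-1}$, for which $\zeta^\perp=v$. The first equation gives $h_1=wh$ and $h_2=-(1-w)h$, where $h=h_1-h_2$. The second then reads $\gamma_jh=g\sin\psi_j$. Since $H^\top\zeta=0$ and $H^\top b_j=h$, we get $H=b_{j-1}^\perp g^\top/\gamma_j$. The $\zeta^\perp$ component of the third equation gives
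$$\hat\rho=\lambda w(1-w)\sin\psi_j/\gamma_j^2\ne0.$$
The fourth equation determines $\eta$.

In the order $\zeta,(h_1,h_2),\hat\rho,\eta$, the Jacobian at this solution is block triangular with invertible diagonal blocks. The implicit function theorem applies, uniformly over unit vectors $g$.

**The new state.** Put $\tilde F=\tilde F_2$, $\tilde W=\ker\tilde F^\top$ and $\tilde b=z/\|z\|$. Let $Q=(\tilde F^\top\tilde F)^{-1}\tilde F^\top\tilde F_1=I+O(\varepsilon)$ and
$$\tilde D=P_{\tilde W}(\tilde F_1-\tilde F_2)Q^{-1}.$$
Then $\tilde F_1=(\tilde F+\tilde D)Q$ and $\tilde D^\top\tilde b=0$. Replacing $\tilde\Lambda_1$ by $Q\tilde\Lambda_1Q^\top$ gives a state of the required form.

At $\varepsilon=0$ we have $\tilde D/\varepsilon=H$, and in general $[\tilde x]=[b+\rho v]$. This proves claims 2 and 3. Negating $\varepsilon,\hat D,h_1,h_2,\eta$ leaves (11) unchanged, so local uniqueness gives claim 1. ∎

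### C.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, label the two summands 1 and 2. We first treat the quadratics $\frac12\langle x,A_ix\rangle$ in the coordinates of Section 4.1. The change of coordinates affects $e_k/e_0$ by a factor independent of $k$.

**Step 1: a cycle with product one.** Choose $W_0$ spanned by two vectors on which $\langle b,A_1b\rangle/\langle b,A_2b\rangle$ takes different values. Then $\chi_2-\chi_1$ is a nonzero analytic function. Choose $\varphi_0$ so that it vanishes at neither $\varphi_0$ nor $\varphi_0+\pi/2$.

By (2), $\Gamma(w)=\gamma_1\gamma_2\gamma_3\gamma_4$ is a quartic polynomial with leading coefficient
$$\prod_{j=1}^4\sin\psi_j\,(\chi_2-\chi_1)(\varphi_j).$$
This is positive if $\varphi_1$ is close enough to $\varphi_0$, since the signs then occur in pairs. Moreover $|\Gamma(1)|<1$, because $\Gamma(1)$ is the product of the $A_1$-cosines of the angles between consecutive $b_j$. Hence $\Gamma(w)=1$ for some $w>1$.

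Fix this $w$. Choose $\lambda$ so small that all states near the cycle have $B_i\succ0$ and $\|E_i\|_{\rm tr}<\delta/2$.

**Step 2: staying near the cycle.** Let $R(Y)$ be the shape obtained from $Y$ by replacing $[x]$ with $[P_Wx]$. Then $R\circ R=R$. By Lemma 3(2), four backward steps at $\varepsilon=0$ map $Y$ to $R(Y)$. For small $\varepsilon$, the resulting shape $Y'$ therefore lies within $O(\varepsilon)$ of $R(Y')$.

Suppose $Y$ lies within $O(\varepsilon)$ of $R(Y)$, and let $r$ be the distance from $R(Y)$ to $Y_0$. In local coordinates, four backward steps give
$$R(Y')=R(Y)+\varepsilon Z(Y,\hat D)+O(\varepsilon^2),\qquad D'=-D+O(\varepsilon(r+\varepsilon)).$$
The function $Z$ is smooth, and it is odd in $\hat D$ by Lemma 3(1). The second formula follows from Lemma 3(3), because $\Gamma=1$ and $b_{j-4}^\perp=-b_j^\perp$.

The two $Z$ terms thus cancel to leading order over eight steps. Such a block changes $r$ by $O(\varepsilon(r+\varepsilon))$ and $\log\varepsilon$ by $O(r+\varepsilon)$.

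Fix a horizon $K$, and start from shape $Y_0$ with gap $\varepsilon_0=c_1/K$. While $r\le\varepsilon_0$ and $\varepsilon_0/2\le\varepsilon\le2\varepsilon_0$, each block changes $r$ by $O(\varepsilon_0^2)$ and $\log\varepsilon$ by $O(\varepsilon_0)$. For small $c_1$, independent of $K$, both conditions therefore persist for $K$ blocks.

Read forwards, these states form an exact run. By Lemma 3(3), every ratio $\|x_{k+1}\|/\|x_k\|$ is at least a constant times $\varepsilon_0^2$. Hence $e_K\ge\|x_K\|\ge(c/K^2)^K\|x_0\|$.

**Step 3: general functions.** Run Algorithm 1 on the $f_i$ from $x^\star+\omega x_0$, with the same initial matrices. After rescaling, this is the run from $x_0$ for the gradients $\omega^{-1}(\nabla f_i(x^\star+\omega x)-\nabla f_i(x^\star))$. Their Jacobians tend to $A_i$ uniformly on bounded sets as $\omega\to0$.

The updates of summands 1 and 2 are continuous at the quadratic run, because their steps are nonzero. Every other matrix tends to its exact Hessian, whatever its steps are. So the first $K$ epochs converge to those of the quadratic run. For small $\omega$ we also have $\Xi\le\delta$. Taking the supremum proves the bound. ∎

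## D PROOF OF THEOREM 3

**Step 1: the cycle.** Let $W_0$ be the plane of the first two coordinates and let $w=1/2$. Then
$$\chi_1(\varphi)=\frac{-\varrho\sin2\varphi}{1+\varrho\cos2\varphi},\qquad\chi_2(\varphi)=\chi_1(\varphi+\pi/2),\qquad\bar\chi:=\frac{\chi_1+\chi_2}2=\frac{\varrho^2\sin2\varphi\cos2\varphi}{1-\varrho^2\cos^22\varphi}.$$
With $\psi=\varphi_1-\varphi_0$, define
$$U(\varphi_0,\varphi_1)=\log(\gamma_1\gamma_2)=\log\big[(\cos\psi-\bar\chi(\varphi_1)\sin\psi)(\sin\psi-\bar\chi(\varphi_0)\cos\psi)\big].$$
We use the cycle with $(\varphi_0,\varphi_1)=(0,\arctan5)$. At these two angles, $\bar\chi$ equals $0$ and $-21/25$, while $\bar\chi'$ equals $182/25$ and $637/1250$. It follows that $\gamma_1=\sqrt{26}/5=1/\gamma_2$ and
$$U=0,\qquad\nabla U=\big(-\tfrac{107}{125},-\tfrac{109}{100}\big).\tag{12}$$

**Step 2: one step near the cycle.** Consider a run produced by Lemma 3. From now on $\varphi_k$ and $b_k=b(\varphi_k)\in\mathbb R^2$ refer to this run. Write
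$$s_k\parallel(b_k,\theta_k),\qquad\Delta_{i,k}=\lambda_{i,k}\binom{T_{i,k}}1\binom{T_{i,k}}1^{\!\top},$$
and put $T_k=(T_{1,k}+T_{2,k})/2$ and $w_k=\lambda_{2,k}/(\lambda_{1,k}+\lambda_{2,k})$. The secant equations give
$$\theta_k=-\langle T_{k+1},b_k\rangle,\qquad T_{1,k}-T_{2,k}=\tau_kb_{k-1}^\perp.\tag{13}$$
We choose the sign of the starting gap matrix so that $\tau_k>0$. This quantity is comparable to the gap.

At times divisible by 8, we will maintain the following conditions.

- **(H1)** $\|T_k\|\le C_1\tau_k$.
- **(H2)** The values $\varphi_k,\varphi_{k+1},\log\lambda_{1,k},\log\lambda_{2,k}$ are within $C_2\tau_k$ of their values on the cycle.

Consider a window of bounded length around such a time, and write $\tau$ for its value of $\tau_k$. By Lemma 3, all the $T_i$ and $\theta$ in the window are $O(\tau)$. Below, constants in $O(\cdot)$ may depend on $\lambda,C_1,C_2$, while those in $O_*(\cdot)$ are absolute.

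Put $h_i=\langle T_{i,k},b_k\rangle+\theta_k$, so that $h_1-h_2=\tau_k\sin\psi_k$. By Lemma 3, $\|x_{k+1}\|/\|s_k\|=O_*(\lambda\tau^2)$. The same estimate at the next step shows that $x_{k+1}$ is parallel to $s_{k+1}$ up to an angle $O_*(\lambda\tau^2)$. The third coordinate of (1) therefore gives
$$(1-w_k)h_1+w_kh_2=O(\tau^3).$$
With $\bar a_i=b_k+\chi_i(\varphi_k)b_k^\perp$, formula (10) gives
$$T_{i,k+1}=T_{i,k}-h_i\bar a_i+O(\tau^3),\qquad\lambda_{i,k+1}=\lambda_{i,k}(1+O(\tau^2)).\tag{14}$$
Consequently
$$\tau_{k+1}=\gamma_k\tau_k+O(\tau^3),\qquad T_{k+1}-T_k=\tau_kX_k+O(\tau^3).\tag{15}$$
Here $\gamma_k$ is (2) evaluated at the current angles and at $w_k$, and
$$X_k=\tfrac12\sin\psi_k\,\big((1-w_k)\bar a_2-w_k\bar a_1\big).$$
Finally, (1) and $\Delta_{i,k+1}s_k=0$ imply $x_{k+2}\perp s_k$. Hence
$$\varphi_{k+2}=\varphi_k+\pi/2+\theta_k\theta_{k+2}+O_*(\lambda\tau^2)+O(\tau^3).\tag{16}$$

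**Step 3: eight steps.** For $k$ divisible by 8, put $U_k=U(\varphi_k,\varphi_{k+1})$, which is $O(\tau)$. The product of four consecutive multipliers is invariant under $w\mapsto1-w$. Since $w_k-\frac12=O(\tau)$, this product equals $e^{2U_k}+O(\tau^2)$. Also $X_{j+4}=-X_j+O(\tau^2)$. Thus (15) gives
$$\tau_{k+8}=\tau_k(1+4U_k+O(\tau^2)),\qquad T_{j+8}-T_j=O_*(|U_k|\tau)+O(\tau^3)\tag{17}$$
for $j$ in the window. In particular, $\theta_{j+8}=\theta_j+O(\tau^2)$.

Put $\Theta_j=\theta_j+\theta_{j+4}$. Adding four instances of (16) gives
$$\varphi_{j+8}-\varphi_j-2\pi=\Theta_j\Theta_{j+2}+O_*(\lambda\tau^2)+O(\tau^3).$$
By (13) and (15),
$$\Theta_j=\sum_{l=j+1}^{j+4}\tau_l\langle X_l,b_j\rangle+O(\tau^3).$$
On the cycle itself, $X_l=\frac14\sin\psi_l\,(\chi_2-\chi_1)(\varphi_l)\,b_l^\perp$, so $X_{l+2}=-X_l^\perp$. Since $\gamma_1\gamma_2=1$, we obtain $\Theta_{j+2}=-\Theta_j+O(\tau^2)$.

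Also on the cycle, $X_l=0$ for even $l$, $X_5\perp b_1$, and $X_3$ is a nonzero multiple of $b_1$. Therefore
$$\Theta_k=\vartheta_0\tau_k+O(\tau^2),\qquad\Theta_{k+1}=\vartheta_1\tau_k+O(\tau^2),$$
with absolute constants $\vartheta_0$ and $\vartheta_1\ne0$. To leading order, the two angles change by $-\vartheta_0^2\tau_k^2$ and $-\vartheta_1^2\tau_k^2$. By (12),
$$U_{k+8}-U_k=\big(\beta+O_*(\lambda)+O(\tau)\big)\tau_k^2,\qquad\beta=\tfrac{107}{125}\vartheta_0^2+\tfrac{109}{100}\vartheta_1^2>0.\tag{18}$$
Fix any $\lambda$ so small that the $O_*(\lambda)$ term has modulus at most $\beta/4$.

**Step 4: backward induction.** Put $r_k=-U_k/\tau_k$, and add a third condition.

- **(H3)** $\sqrt\beta/4\le r_k\le\sqrt\beta$.

For small $\tau_k$, equations (17) and (18) give some $\beta_k\in[\beta/2,2\beta]$ with
$$\tau_{k-8}=\tau_k+4r_k\tau_k^2+O(\tau_k^3),\qquad r_{k-8}=r_k+(\beta_k-4r_k^2)\tau_k+O(\tau_k^2).\tag{19}$$
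The factor $\beta_k-4r_k^2$ is uniformly positive near the lower endpoint of (H3) and uniformly negative near the upper one. Each change in $r_k$ is $O(\tau_k)$. So (H3) is preserved, and $\tau_{k-8}-\tau_k\ge\frac12\sqrt\beta\,\tau_k^2$.

By (17) and (H3), one block changes $T_k$ by $O_*(\tau_k^2)+O(\tau_k^3)$. Thus (H1) is preserved if $C_1$ is large enough.

By (14) and (16), one block changes the deviations in (H2) by at most $C'\tau_k^2$. For small $\tau_k$, the constant $C'$ depends only on $\lambda$ and $C_1$, since these control the $h_i$ and $\theta$. Thus (H2) is preserved if $C_2$ is chosen large enough after $C_1$. Finally, choose $\tau_*>0$ so that all these estimates hold for $\tau_k\le\tau_*$.

To start the induction, take a shape on the cycle, shift one of its two angles by $a$, and give it an arbitrarily small gap $\varepsilon$. After sixteen backward steps, $U$ equals a nonzero constant times $a$, plus $O(\varepsilon+a^2)$. It depends continuously on $a$. Hence some $a=O(\varepsilon)$ gives $r_k=\sqrt\beta/2$. Conditions (H1) and (H2) then hold with constants independent of $\varepsilon$, and we take $C_1,C_2$ at least that large.

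**Step 5: an infinite run.** Continue backwards in blocks until $\tau_k$ first exceeds $\tau_*$. Relabel that time as 0 and scale so that $\|x_0\|=1$. By (19), each forward block increases $1/\tau_k$ by an amount between two positive constants. Thus $\tau_k$ is of order $1/(k+1)$, uniformly in the starting gap. By Lemma 3(3),
$$\frac c{(k+1)^2}\le\frac{\|x_{k+1}\|}{\|x_k\|}\le\min\Big\{\frac12,\frac C{(k+1)^2}\Big\}$$
throughout the run.

The length of the run tends to infinity as the starting gap tends to zero. The initial data stay in a compact set on which $B_i^0\succeq A_i$ and $\|B_i^0-A_i\|=O_*(\lambda)$. Take a convergent subsequence. For each fixed $k$, the steps are bounded away from zero, so the iteration is continuous along this subsequence. The limiting initial data generate an infinite run satisfying the same inequalities. Since $\lambda$ can be taken arbitrarily small, the theorem follows. ∎
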